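# Source–Channel Equilibrium Without Random Codebooks: Butterfly Encoders on Tree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Merhav computed the mutual information induced by a typical random joint source–channel code, for one user and for the multiple access channel. We ask when the independent codebooks of a network can be replaced by a fixed family of matrices, obtained by dealing the butterfly stages of the polar transform among the encoders in rotation. Over a prime field, we prove that on every network whose graph is a forest, these matrices yield the same limiting information rates as independent, uniformly drawn codebooks, both above and below capacity. The sources and channel states at different vertices must be independent, and each must be almost block independent (for example, an irreducible aperiodic Markov chain). A public dither is used unless the network is additive. In the underlying additive model the graph condition is sharp: on every graph with a cycle, the conclusion fails for some memoryless processes. We apply the result to the wiretap channel, the multiple access channel, and correlated sources sent over separate channels.

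## 1. Introduction

We begin with two calculations. Both involve three independent binary strings $\mathbf S,\mathbf T,\mathbf V$ of length $N=2^m$, emitted by stationary, irreducible, aperiodic Markov chains.

The first is a random coding calculation. Two users encode $\mathbf S$ and $\mathbf T$ with independent codebooks $f_1,f_2$, drawn by fair coin tossing. The receiver sees $f_1(\mathbf S)\oplus f_2(\mathbf T)\oplus\mathbf V$. What is the entropy rate of this output, given the codebooks?

The second involves no codebook. The fast algorithm for the matrix $\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)^{\otimes m}$ has $m$ butterfly stages. Apply the odd stages to $\mathbf S$ and the even stages to $\mathbf T$, and add both results to $\mathbf V$. What is the entropy rate of this sum?

Both answers are $\min\{\ln 2,\ \bar H(S)+\bar H(T)+\bar H(V)\}$. The agreement depends on how the system is connected, however. If the two users hold the *same* uniform string and there is no noise, the first answer is $\ln 2$ and the second is at most $\frac12\ln 2$.

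The first calculation belongs to the setting of Merhav [1]. He interprets the mutual information of a typical code as the result of thermal equilibrium between subsystems representing the sources and the channel, coupled through independent random codewords. He notes that this independence can be relaxed if certain concentration properties survive. Our question is for which arrangements of subsystems the fixed butterfly couplings give the same rates.

We represent the subsystems by vertices and the encoders by edges. Theorem 1 shows that, in an additive model over a prime field, the butterflies reproduce the random coding entropy for all independent, almost block independent processes *if and only if the graph is a forest*. Theorem 2 extends the positive part to tree networks of nonlinear channels, using a public dither. The matrices depend only on the block length and the number of edges, so they are the same at every temperature.

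Random coding formulas for networks are familiar, and our benchmark is proved by a collision argument of the kind used in [2]. Structured ensembles include random linear codes [3], Hellman's convolutional encoding of redundant sources [4], and MacKay–Neal codes [5], [6]. One can also derandomize by using every member of a small ensemble on short blocks, as in [7]. Our interest is therefore in the behavior of these particular matrices, more than in the existence of some explicit code.

Polar codes [8] and their multiple access versions [9] use the same transform, with frozen sets fitted to the channel. Reed–Muller codes need no such fitting. They achieve capacity on binary memoryless symmetric channels [10], [11], and there is an extension with scrambling to finite-state channels [12]. Those theorems concern one uniform message. Here there are several uncompressed sources with memory, and no symbol is frozen.

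The closest work in method is that of Abbe, Sandon, Shashkov and Viazovska [13], who apply the entropic polynomial Freiman–Ruzsa theorem [14] to the Reed–Muller recursion. They identify the resulting subspace by affine symmetry. That symmetry is absent here, and we use instead a monotone dimension and the independence of the two sides of an edge. The repeated convolution in Lemma 1 is borrowed from Hochman [15]. See also [16] for a related use of subspaces to account for the entropy lost in a sum.

All our results are first-order limits. We give neither a convergence rate nor an efficient decoder.

Section 2 fixes notation and Section 3 collects the tools. Section 4 derives the two theorems. Sections 5 and 6 treat the wiretap channel and multiuser systems.

## 2. Notation Conventions

All alphabets are finite, logarithms are natural, and $h_2$ is the binary entropy function. The field $\mathbb F$ has prime order $\ell$. For a stationary process $S=\{S(t)\}$, we write $\mathbf S=(S(0),\dots,S(N-1))$. Its entropy rate is $\bar H(S)$, and $\bar H(S|Y)=\bar H(S,Y)-\bar H(Y)$. A set in a subscript denotes the corresponding collection of variables.

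The coset of a vector $x$ modulo a subspace $\Gamma$ is written $x/\Gamma$. The vector $U_\Gamma$ is uniform on $\Gamma$ and independent of everything else. For variables depending on $N$, we write
$$\xi\preceq\zeta\quad\text{if}\quad H(\xi|\zeta)=o(N).$$
This relation is transitive.

For $N=2^m$, let $t_0,\dots,t_{m-1}$ be the binary digits of a position $t$. The $j$th *butterfly* acts on $\mathbb F^N$ by
$$(B_jx)(t)=\begin{cases}x(t),&t_j=0,\\ x(t)+x(t-2^j),&t_j=1.\end{cases}$$
The butterflies commute, and $B_j^\ell=I$. In a system with $K$ encoders, encoder $e$ uses
$$G_e=\prod_{0\le j<m,\ \ j\equiv e\ (\mathrm{mod}\ K)}B_j .$$

## 3. Background

A stationary process is *almost block independent* (ABI) if it has the following property. For every $\delta>0$ and all large $L$, its first $N$ symbols can, for all large $N$, be coupled with a concatenation of independent copies of its first $L$ symbols so that the expected fraction of disagreements is at most $\delta$. Memoryless processes, irreducible aperiodic Markov chains, and functions of such chains are ABI [17, Section IV.1].

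For jointly stationary processes we use Pinsker's formula,
$$\bar H(T|O)=H\big(T(0)\,\big|\,\{T(t)\}_{t<0},\{O(t)\}_{t\in\mathbb Z}\big).\tag{1}$$

For independent vectors $X,X',X''$, the Kaimanovich–Vershik inequality [18] states that
$$H(X+X'+X'')-H(X+X')\le H(X+X'')-H(X).\tag{2}$$
We measure how far a vector $W$ is from being uniform along the cosets of $\Delta$ by
$$\partial_\Delta(W)=H(W+U_\Delta)-H(W)=\ln|\Delta|+H(W/\Delta)-H(W)\ge0 .$$
The second expression and inequality (2) give, respectively,
$$\partial_{\Delta'}\le\partial_\Delta\le\partial_{\Delta'}+\ln\frac{|\Delta|}{|\Delta'|}\ \ \text{ for }\Delta'\subseteq\Delta,\qquad\quad \partial_{\Delta_1+\Delta_2}\le\partial_{\Delta_1}+\partial_{\Delta_2}.\tag{3}$$
Conditional versions follow by averaging.

The Ruzsa distance is $d(X;X')=H(X-X')-\frac12H(X)-\frac12H(X')$, evaluated on independent copies. It is symmetric and satisfies the triangle inequality. Also,
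$$2d(X;U_\Delta)=H(X/\Delta)+\partial_\Delta(X).\tag{4}$$
The one deep result we need is due to Gowers, Green, Manners and Tao.

**Entropic Freiman–Ruzsa theorem** [14, Theorem 1.3]. *There is a constant $c_\ell$ such that, for any random vectors $X,X'$ in a finite vector space over $\mathbb F$, some subspace $\Delta$ satisfies $d(X;U_\Delta),\,d(X';U_\Delta)\le c_\ell\, d(X;X')$.*

We use it in the following asymmetric form.

**Lemma 1.** *Let $(W,E)$ and $(\xi,O)$ be independent pairs. Suppose that $W$ and $\xi$ lie in a common vector space over $\mathbb F$, and that $\xi$ lies in a subspace $\mathcal U$ of dimension $O(N)$. If*
$$g:=H(W+\xi|E,O)-H(W|E)=o(N),$$
*then some subspace $\Delta\subseteq\mathcal U$ satisfies $\xi/\Delta\preceq O$ and $\partial_\Delta(W|E)=o(N)$.*

*Proof.* Take $2^j$ independent copies of $(\xi,O)$. Let $\xi_j$ be the sum of their first components and $O_j$ the list of their second components. The numbers $H(\xi_j|O_j)$ are nondecreasing in $j$ and at most $\ln|\mathcal U|$. Let $J\to\infty$ so slowly that $2^Jg=o(N)$. For some $j<J$,
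$$\delta:=H(\xi_{j+1}|O_{j+1})-H(\xi_j|O_j)\le \frac{\ln|\mathcal U|}{J}=o(N).$$

We now argue as in [13, Corollary 5.5]. Let $\xi^o$ have the law of $\xi_j$ given $O_j=o$. Then $\delta$ is the average of $d(\xi^o;-\xi^{o'})$ over independent $o,o'$. Fix $o'$ for which the average over $o$ is at most $\delta$. At least one $o$ then gives distance at most $\delta$, so the theorem supplies $\Delta\subseteq\mathcal U$ with $d(-\xi^{o'};U_\Delta)\le c_\ell\delta$. The triangle inequality and (4) yield
$$H(\xi_j/\Delta\,|\,O_j)+\partial_\Delta(\xi_j|O_j)\le2(c_\ell+1)\delta=o(N).$$
The first assertion follows because $H(\xi/\Delta|O)\le H(\xi_j/\Delta|O_j)$. For the second, repeated use of (2) gives
$$\begin{aligned}H(W+U_\Delta|E)&\le H(W+\xi_j+U_\Delta|E,O_j)\\&\le H(W+\xi_j|E,O_j)+\partial_\Delta(\xi_j|O_j)\\&\le H(W|E)+2^jg+o(N).\qquad\square\end{aligned}$$

## 4. Formulation, Main Results and Discussion

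Fix a finite directed graph with edges $1,\dots,K$. Parallel edges are allowed and loops are not. Each vertex $i$ generates a stationary process with the following components:

- an $\mathbb F$-valued process $S_e$ for every edge $e$ leaving $i$;
- an $\mathbb F$-valued process $Z_e$ for every edge $e$ entering $i$;
- an observed process $Y_i$, which may be constant.

Components at the same vertex may be dependent. Different vertices are independent. Write $Y=(Y_i)$, and associate with each edge the vector
$$\mathbf D_e=G_e\mathbf S_e+\mathbf Z_e .$$
We call this the *additive model*. For a single edge, it is a coded source plus noise. We will compare $H(\mathbf D|\mathbf Y)/N$ with
$$\phi=\min_{\mathcal B\subseteq\{1,\dots,K\}}\Big[(K-|\mathcal B|)\ln\ell+\bar H(S_{\mathcal B},Z_{\mathcal B}|Y)\Big].\tag{5}$$

**Proposition 1.** *If the $G_e$ are replaced by arbitrary maps $f_e:\mathbb F^N\to\mathbb F^N$, then $H(\mathbf D|\mathbf Y)\le N\phi+o(N)$. If each vertex process is ergodic and the $f_e$ are independent uniformly random maps, then the ensemble average of $H(\mathbf D|\mathbf Y)/N$ tends to $\phi$.*

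*Proof.* The upper bound holds because $\mathbf D_{\mathcal B}$ is a function of $(\mathbf S_{\mathcal B},\mathbf Z_{\mathcal B})$.

For the lower bound, fix $(\mathbf s,\mathbf z,\mathbf y)$ and let $\mathbf d$ be the resulting output. Suppose $(\mathbf s',\mathbf z')$ has $\mathbf s'_e=\mathbf s_e$ exactly for $e\in\mathcal B$. It can produce $\mathbf d$ only if $\mathbf z'_{\mathcal B}=\mathbf z_{\mathcal B}$, and it then does so with probability $\ell^{-N(K-|\mathcal B|)}$. Hence
$$\mathbb E_f\,P(\mathbf d|\mathbf y)\le\sum_{\mathcal B}\ell^{-N(K-|\mathcal B|)}P(\mathbf s_{\mathcal B},\mathbf z_{\mathcal B}|\mathbf y).$$
Apply Jensen's inequality, and then the Shannon–McMillan theorem at each vertex. $\square$

To obtain the same value for the butterflies, we make two assumptions.

**A.1** With directions ignored, the graph is a forest. In particular, it has no parallel edges.

**A.2** Every vertex process is ABI.

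The next four steps reduce the entropy to an expression involving one subspace. The proof of Theorem 1 then bounds that expression for every such subspace.

### Step 1. Independent blocks and monotonicity

Replace each vertex process by a concatenation of independent blocks of length $2^b$, using A.2. Embed the alphabet of $Y$ in a vector space over $\mathbb F$. Then both $(\mathbf D,\mathbf Y)$ and $\mathbf Y$ are linear functions of the array of all vertex symbols. Their entropies change by at most the entropy of the difference between the coupled arrays, which is $N\cdot O(h_2(\delta)+\delta)$.

It therefore suffices to prove $\liminf H(\mathbf D|\mathbf Y)/N\ge\phi$ for the block processes, for each fixed $b$. The number $\phi$ is still computed from the original processes.

*From here to the end of the proof of Theorem 1(a), every block entropy is conditioned on the observed vectors $\mathbf Y$ of all copies of the system in use.* This includes $\preceq$ and $\partial$. Different vertices and different copies remain independent under this conditioning.

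For $\mathbf n=(n_1,\dots,n_K)$, consider the system in which the lowest $b$ digits are assigned to edges as before, and $n_e$ higher digits are assigned to edge $e$. The order of the higher digits is irrelevant, since permuting them permutes i.i.d. blocks.

Put $\mathbf A_e=G_e\mathbf S_e$. We regard $\mathbf A$, $\mathbf Z$ and $\mathbf D=\mathbf A+\mathbf Z$ as elements of $\mathcal V=\bigoplus_e\mathcal V_e$, where $\mathcal V_e=\mathbb F^N$. A subspace is *split* if it has the form $\bigoplus_e\Gamma_e$ with $\Gamma_e\subseteq\mathcal V_e$.

Increasing $n_e$ by one doubles the system. With primes denoting an independent copy, the doubled system is
$$\mathbf A^+=(\mathbf A,\ \mathbf A'+\mathbf A_e),\qquad \mathbf D^+=(\mathbf D,\ \mathbf D'+\mathbf A_e).\tag{6}$$
For a split subspace $\Gamma^+$ of the doubled space $\mathcal V\times\mathcal V$, let $\Gamma^{(1)}$ be its projection on the first half, and let $\Gamma^{(2)}=\{x:(0,x)\in\Gamma^+\}$. Both are split, and
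$$|\Gamma^+|=|\Gamma^{(1)}|\,|\Gamma^{(2)}|.$$
The coset $\mathbf A^+/\Gamma^+$ determines $\mathbf A/\Gamma^{(1)}$. Given $\mathbf A$, it is equivalent to $\mathbf A'/\Gamma^{(2)}$. Using the chain rule, and conditioning its second term on $(\mathbf A,\mathbf D)$, we get
$$H(\mathbf D^+,\mathbf A^+/\Gamma^+)\ge H(\mathbf D,\mathbf A/\Gamma^{(1)})+H(\mathbf D,\mathbf A/\Gamma^{(2)}).\tag{7}$$

For $\tau>0$, define
$$\Phi(\mathbf n)=\frac{H(\mathbf D)}N,\qquad \kappa_\tau(\mathbf n)=\frac1N\min_{\Gamma\text{ split}}\big[\ln|\Gamma|+\tau H(\mathbf A/\Gamma\,|\,\mathbf D)\big].$$
Both lie in $[0,K\ln\ell]$. By (7), $\kappa_\tau+\tau\Phi$ is nondecreasing in each $n_e$. So is $\Phi$, as one sees by taking $\Gamma^+$ to be the whole space. Consequently $\Phi$ and $\kappa_\tau$ converge as $\min_e n_e\to\infty$.

We may thus work along $\mathbf n=(n,\dots,n)$ with $n\to\infty$. For each edge $e$, the convergence of $\Phi$ gives
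$$I(\mathbf A;\mathbf D^+|\mathbf D)=H(\mathbf D'+\mathbf A_e|\mathbf D)-H(\mathbf D)=H(\mathbf D^+)-2H(\mathbf D)=o(N).\tag{8}$$

### Step 2. The smallest subspace containing the uncertainty

Call a sequence of split subspaces $\Gamma$ *admissible* if $\mathbf A/\Gamma\preceq\mathbf D$. Let
$$\kappa=\lim_{\tau\to\infty}\lim_{n\to\infty}\kappa_\tau ,$$
where the outer limit exists by monotonicity in $\tau$. Every admissible sequence satisfies $\ln|\Gamma|\ge\kappa N-o(N)$.

Some admissible sequence satisfies $\ln|\Gamma|=\kappa N+o(N)$. To see this, let $\tau=\tau_n\to\infty$ so slowly that $\kappa_{\tau_n}\to\kappa$, and take the minimizers. They have $H(\mathbf A/\Gamma|\mathbf D)\le KN(\ln\ell)/\tau_n$.

Call such a sequence *minimal*, and fix one, $\Gamma$. The doubled systems have the same limits, so they too have minimal sequences, with $\ln|\Gamma^+|=2\kappa N+o(N)$.

The intersection of two admissible sequences is admissible. Therefore
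$$\Gamma'\text{ minimal and }Q\text{ admissible}\quad\Longrightarrow\quad\ln\frac{|\Gamma'|}{|\Gamma'\cap Q|}=o(N).\tag{9}$$

Put $\mathbf W=(\mathbf D,\mathbf A/\Gamma)$, so that $H(\mathbf W)=H(\mathbf D)+o(N)$. We will show that $\mathbf W$ is nearly uniform along $\Gamma\times\{0\}$.

### Step 3. What one more butterfly implies

Fix an edge $e$ and a minimal $\Gamma^+$ for the doubled system (6). Since $\mathbf A/\Gamma^{(1)}\preceq\mathbf D^+$, equation (8) shows that $\Gamma^{(1)}$ is admissible. So is $\Gamma^{(2)}$, because
$$H(\mathbf A'/\Gamma^{(2)}|\mathbf D')=H(\mathbf A^+/\Gamma^+\,|\,\mathbf D^+,\mathbf A)=o(N).$$
Their logarithmic sizes sum to $2\kappa N+o(N)$, so both are minimal.

Choose a linear map $\Lambda:\mathcal V\to\mathcal V$ with $(a,\Lambda a)\in\Gamma^+$ for all $a\in\Gamma^{(1)}$. The map $(a,x)\mapsto x-\Lambda a$ sends $\Gamma^+$ into $\Gamma^{(2)}$. Hence
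$$(\mathbf A'+\mathbf A_e-\Lambda\mathbf A)/\Gamma^{(2)}\preceq\mathbf D^+ .$$
By (9), a coset of $\Gamma^{(2)}$ meets only $\exp\{o(N)\}$ cosets of $\Gamma$. The same relation therefore holds modulo $\Gamma$. Define
$$\xi=\big(\mathbf A_e,\ (\mathbf A_e-\Lambda\mathbf A)/\Gamma\big)\in\mathcal V_e\times(\mathcal V/\Gamma).$$
The first component of $\mathbf W'+\xi$ is $\mathbf D'+\mathbf A_e$. We have just shown that its second component has entropy $o(N)$ given $\mathbf D^+$. With (8), this gives
$$H(\mathbf W'+\xi\,|\,\mathbf D)=H(\mathbf W')+o(N).$$
Apply Lemma 1 to $\mathbf W'$ and $\xi$, with $E=\mathbf Y'$ and $O=(\mathbf D,\mathbf Y)$. It provides a subspace $\Delta\subseteq\mathcal V_e\times(\mathcal V/\Gamma)$ such that
$$\xi/\Delta\preceq\mathbf D,\qquad\partial_\Delta(\mathbf W)=o(N).\tag{10}$$

### Step 4. Cutting the edge

The subspace $\Delta$ may move both components of $\mathbf W$, and we need one that moves only the first. This is the only place where A.1 is used.

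Let $P$ be the projection of $\Delta$ on $\mathcal V_e$, and let $Q_e=\{a:(a,0)\in\Delta\}$. By (10) and (3),
$$\mathbf A_e/P\preceq\mathbf D,\qquad\partial_{Q_e\times\{0\}}(\mathbf W)=o(N).\tag{11}$$
We claim that $\mathbf A_e/Q_e\preceq\mathbf D$.

The coset $\mathbf D/P$ is a function of $\mathbf W/\Delta$. On the other hand, (10) gives
$$H(\mathbf W/\Delta)=H(\mathbf W)-\ln|\Delta|+o(N)\le H(\mathbf D)-\ln|P|+o(N)\le H(\mathbf D/P)+o(N).$$
Hence $\mathbf W/\Delta\preceq\mathbf D/P$. Subtracting $(0,\mathbf A/\Gamma)$ from $\mathbf W/\Delta$ leaves $(\mathbf D,0)/\Delta$, which determines $\mathbf D_e/Q_e$. Thus
$$\mathbf D_e/Q_e\preceq(\mathbf D/P,\ \mathbf A/\Gamma).\tag{12}$$

By A.1, the vertices can be divided into two classes joined only by $e$, with the tail of $e$ in the first class. Let $\mathbf T$ consist of all the vectors generated in the second class, including $\mathbf Z_e$. Let $\mathbf R$ consist of $\mathbf A_e/P$, of $\mathbf A_e/\Gamma_e$, and of the pairs $(\mathbf D_f,\mathbf A_f/\Gamma_f)$ for the edges $f$ inside the first class.

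The right side of (12) is a function of $(\mathbf R,\mathbf T)$, so $\mathbf A_e/Q_e\preceq(\mathbf R,\mathbf T)$. But $\mathbf T$ is independent of $(\mathbf A_e,\mathbf R)$ and may be dropped. Finally, $\mathbf R\preceq\mathbf D$ by (11) and the admissibility of $\Gamma$. This proves the claim.

Carry this out for every edge. Then $Q=\bigoplus_eQ_e$ is admissible, and $\partial_{Q\times\{0\}}(\mathbf W)=o(N)$ by (3) and (11). Passing from $Q$ to $Q\cap\Gamma$ and then to $\Gamma$, we obtain $\partial_{\Gamma\times\{0\}}(\mathbf W)=o(N)$ from (3) and (9). Since $\mathbf W$ modulo $\Gamma\times\{0\}$ is equivalent to $(\mathbf A/\Gamma,\mathbf Z/\Gamma)$, this says that
$$H(\mathbf D)=\ln|\Gamma|+H(\mathbf A/\Gamma,\mathbf Z/\Gamma)+o(N).\tag{13}$$

### The main results

**Theorem 1.** *Consider the additive model with the butterfly encoders $G_e$.*

*(a) Under A.1 and A.2, $\ \lim_{m\to\infty}H(\mathbf D|\mathbf Y)/N=\phi$.*

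*(b) On every graph violating A.1, there are memoryless vertex processes for which $H(\mathbf D|\mathbf Y)/N\le\phi-(\ln\ell)/\ell$ for all $m$.*

*(c) Even for one edge, A.2 cannot be replaced by ergodicity of the vertex processes.*

*Proof.* (a) By Proposition 1 and (13), it remains to show that
$$\ln|\Gamma|+H(\mathbf A/\Gamma,\mathbf Z/\Gamma)\ge N\phi .$$
Let $T$ be one of the processes $S_e,Z_e$, and let $O$ be a collection of other components that includes $Y$. For every matrix $M$ of rank $r$,
$$H(M\mathbf T|\mathbf O)\ge r\bar H(T|O).\tag{14}$$
Indeed, after row reduction, the last nonzero entries of the $r$ nonzero rows lie in distinct positions $u_1<\dots<u_r$. By the chain rule, the left side is at least
$$\sum_{j=1}^r H\big(T(u_j)\,\big|\,\{T(t)\}_{t<u_j},\mathbf O\big).$$
In each term only the block containing $u_j$ matters, and that block has the original law. By (1), each term is at least $\bar H(T|O)$.

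Let $r_e=N-\dim\Gamma_e$, and order the edges so that $r_1\ge\dots\ge r_K$. Since $G_e$ is invertible, $\mathbf A_e/\Gamma_e$ and $\mathbf Z_e/\Gamma_e$ are linear images of rank $r_e$ of $\mathbf S_e$ and $\mathbf Z_e$. Put $\mathcal B_j=\{e:r_e\ge j\}$. The chain rule and (14) give
$$H(\mathbf A/\Gamma,\mathbf Z/\Gamma)\ge\sum_er_e\,\bar H(S_e,Z_e|S_{<e},Z_{<e},Y)=\sum_{j=1}^N\bar H(S_{\mathcal B_j},Z_{\mathcal B_j}|Y).$$
Also $\ln|\Gamma|=\sum_{j=1}^N(K-|\mathcal B_j|)\ln\ell$. Each $j$ therefore contributes at least $\phi$.

(b) Take a cycle of length $k\ge2$, and give its vertices independent uniform memoryless processes $T_1,\dots,T_k$. On the edge joining $i$ and $i+1$ (modulo $k$), place $T_i$ at the end $i$ and $-T_{i+1}$ at the other end. Set all remaining components to zero. Any $j$ edges of the cycle touch at least $j$ vertices, so $\phi=k\ln\ell$.

The vector $\mathbf D$ is a linear function of $(\mathbf T_1,\dots,\mathbf T_k)$. Its kernel is isomorphic to $\ker(M-I)$, where $M$ is a product of matrices $G_e^{\pm1}$ around the cycle. Now $(M-I)^\ell=M^\ell-I=0$, so this kernel has dimension at least $N/\ell$.

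(c) Let $S$ be i.i.d. uniform on the positions of one parity and zero on the others, the parity being chosen by a fair coin. Let $Z$ be an independent copy. Each process is stationary and ergodic with entropy rate $\frac12\ln\ell$, so $\phi=\ln\ell$. With probability $1/4$ both choose the odd positions, and then $\mathbf D$ vanishes at every even position. Hence $H(\mathbf D)\le\frac78N\ln\ell+\ln4$. $\square$

We next pass to networks of channels. At time $t$, vertex $i$ receives a symbol $X_e(t)\in\mathbb F$ on each incoming edge. It applies a fixed function to these symbols and to a state $\Theta_i(t)$. The result consists of $Y_i(t)$ and a symbol $S_e(t)\in\mathbb F$ for each outgoing edge. A vertex without incoming edges is a source, and a vertex with an i.i.d. state is a memoryless channel.

Along each edge, the block is encoded as
$$\mathbf X_e=G_e\mathbf S_e-\mathbf D_e .$$
Here $\mathbf D$ is a public dither, uniform and independent of the states. We call the network *additive* if each vertex outputs a linear function of its inputs plus a function of its state.

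**Theorem 2.** *Suppose the graph is a forest and the states $\Theta_i$ are independent stationary ABI processes. Then*
$$\lim_{m\to\infty}\frac{H(\mathbf Y|\mathbf D)}N=\min_{\mathcal B\subseteq\{1,\dots,K\}}\bar H(Y,S_{\mathcal B}\,|\,X_{\mathcal B}),\tag{15}$$
*where the right side is computed with all inputs $X_e(t)$ independent, uniform, and independent of the states. The ensemble average for independent uniformly random codes has the same limit. In an additive network, the dither may be set to zero.*

*Proof.* For fixed states, the map $\mathbf D\mapsto\mathbf X$ is a bijection, since the graph has no directed cycle. Thus $\mathbf X$ is uniform and independent of the states. With $Z_e=-X_e$, we are in the additive model of Theorem 1. Each vertex process is a symbolwise function of an ABI process and an independent i.i.d. process, so it is ABI.

Now use
$$H(\mathbf Y|\mathbf D)=H(\mathbf Y)+H(\mathbf D|\mathbf Y)-KN\ln\ell$$
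together with Theorem 1(a), or with Proposition 1 for random codes. In an additive network, the dither merely translates $\mathbf Y$ by a known vector. $\square$

*Discussion.* Any collection of sources and outputs may be declared to be $Y$. Formula (15) therefore determines all mutual information rates among such collections.

In the language of [1], the minimizing set $\mathcal B$ describes the phase. The edges in $\mathcal B$ are ordered: adding $S_{\mathcal B}$ to $Y$ does not change (15), so $\mathbf S_{\mathcal B}\preceq(\mathbf Y,\mathbf D)$. The other edges enter the formula as uniform noise, like the codewords of the paramagnetic phase.

*Example 1.* We recover the single-user formula for a memoryless source, a memoryless channel, and any rational bandwidth factor $\lambda=b/a$. Cut $aN$ source symbols into $a$ strings. Send them along $a$ edges to a vertex that multiplies each incoming $a$-tuple by a $b\times a$ matrix $C_{b,a}$. Send its $b$ outputs along $b$ further edges to independent copies of the channel.

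Define the matrix by Euclid's algorithm:
$$C_{a,a}=I_a,\qquad C_{b,a}=\begin{pmatrix}I_a\\ C_{b-a,a}\end{pmatrix}\ \ (a<b),\qquad C_{b,a}=C_{a,b}^{\mathsf T}\ \ (a>b).$$
Every $l\times j$ submatrix has rank
$$\rho\ge\min(a,b)\,\Big(\frac lb+\frac ja-1\Big).\tag{16}$$
This is clear for $a=b$. For $a<b$, take $l_1$ rows of $I_a$ and $l_2$ of the other rows. By induction on $a+b$, their rank is at least
$$l_1+\min(a,b-a)\Big(\frac{l_2}{b-a}-\frac{l_1}a\Big)^+\ \ge\ l_1+\frac{a(b-a)}b\Big(\frac{l_2}{b-a}-\frac{l_1}a\Big)=\frac{a(l_1+l_2)}b .$$
Deleting $a-j$ columns loses at most $a-j$, which gives (16). The case $a>b$ follows by transposition.

Let $I$ be the mutual information of the channel under uniform input, and put $\mu=\min\{aH(S),bI\}\le\min(a,b)\ln\ell$. Suppose $\mathcal B$ omits $j$ source edges and contains $l$ channel edges. After subtracting the noise entropy $bH(Y|X)$, its term in (15) is
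$$(a-j)H(S)+\rho\ln\ell+(b-l)I\ \ge\ \mu\Big[\Big(1-\frac ja\Big)+\Big(\frac lb+\frac ja-1\Big)+\Big(1-\frac lb\Big)\Big]=\mu .$$
One of the choices $(j,l)=(0,b)$ and $(j,l)=(a,0)$ attains $\mu$. The mutual information per source symbol thus tends to $\min\{H(S),\lambda I\}$.

For the binary symmetric channel above capacity, this is the value $\lambda(\ln2-h_2(p))$ of [1, Example 1]. No dither is needed in that case.

## 5. Application to the Wiretap Channel

The scheme discussed in [1] follows Wyner [19]: compress the source, then choose a random codeword from a bin. Theorem 2 lets us omit both the compression and the binning.

Let $S$ be an ABI source over $\mathbb F$, and let $T$ be an independent memoryless process generated by the sender. The sender transmits
$$G_1\mathbf S+G_2\mathbf T-\mathbf D_1-\mathbf D_2 .$$
Consider a receiver whose memoryless channel has mutual information $I$ under uniform input. Apply (15) once to its output, and once to its output together with $S$. This gives
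$$\lim\frac{I(\mathbf S;\mathbf Y|\mathbf D)}N=\min\{I,\ \bar H(S)+H(T)\}-\min\{I,\ H(T)\}.\tag{17}$$

Let $I_{\rm L}$ and $I_{\rm E}$ be the values of $I$ for the legitimate receiver and the eavesdropper. Choose $H(T)=I_{\rm E}$. The leakage rate is then zero, which is secrecy in Wyner's weak sense. The legitimate receiver has zero equivocation rate whenever $\bar H(S)\le I_{\rm L}-I_{\rm E}$.

For binary symmetric channels with crossover probabilities $p_{\rm L}<p_{\rm E}\le1/2$, this threshold is the secrecy capacity $h_2(p_{\rm E})-h_2(p_{\rm L})$, and the dither is unnecessary. The only design parameter is the bias of the sender's coin.

## 6. Extension to Multiuser Settings

Consider $K$ independent ABI sources and a memoryless multiple access channel with inputs in $\mathbb F$. The graph is a star directed toward the channel. With independent uniform inputs, put
$$F(\mathcal B)=\sum_{k\in\mathcal B}\bar H(S_k)+H(Y|X_{\mathcal B}).$$
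Applying (15) to $Y$ and to $(Y,S_{\mathcal A})$ shows that, for every set $\mathcal A$ of users,
$$\lim\frac{I(\mathbf S_{\mathcal A};\mathbf Y|\mathbf D)}N=\sum_{k\in\mathcal A}\bar H(S_k)+\min_{\mathcal B}F(\mathcal B)-\min_{\mathcal B\supseteq\mathcal A}F(\mathcal B).\tag{18}$$
When the two minima occur at $\emptyset$ and $\mathcal A$, this equals $I(X_{\mathcal A};Y)$. That is the paramagnetic expression of [1, Section 6] for uniform inputs and $\lambda=1$. Formula (18) covers the mixed phases as well.

In particular, the joint equivocation rate vanishes if and only if
$$\sum_{k\in\mathcal J}\bar H(S_k)\le I(X_{\mathcal J};Y|X_{\mathcal J^c})\quad\text{for all nonempty }\mathcal J .\tag{19}$$
The same encoders thus serve the entire uniform-input region, without time sharing or rate splitting. In its interior, memoryless sources can also be recovered symbol by symbol.

**Corollary 1.** *If all the inequalities (19) are strict and $S_k$ is memoryless, then $\mathbf S_k$ can be estimated from $(\mathbf Y,\mathbf D)$ with a vanishing expected fraction of symbol errors.*

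*Proof.* We use an erasure argument of the type underlying the area theorem [20]. Put
$$\mathbf C=G_k^{-1}\mathbf X_k,\qquad \mathbf R=G_k^{-1}\mathbf D_k=\mathbf S_k-\mathbf C,\qquad \mathbf O=(\mathbf Y,\mathbf D_{\ne k}).$$
The vector $\mathbf S_k$ is independent of $(\mathbf C,\mathbf O)$. Hence $\mathbf R$ is an observation of $\mathbf C$ through a memoryless channel.

Let $\Omega$ contain each position independently with probability $\epsilon$, and replace the symbols of $\mathbf S_k$ on $\Omega$ by independent uniform ones. For a small fixed $\epsilon$, the modified source still satisfies (19), so its equivocation is $o(N)$. Given $\Omega$, the modified observations on $\Omega$ carry no information. Therefore
$$\begin{aligned}o(N)=H(\mathbf C|\mathbf O,\mathbf R_{\Omega^c},\Omega)&\ge I(\mathbf C;\mathbf R_\Omega|\mathbf O,\mathbf R_{\Omega^c},\Omega)\\&\ge\epsilon\sum_tI\big(C(t);R(t)\,\big|\,\mathbf O,\mathbf R_{\ne t}\big).\end{aligned}$$
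The last inequality uses the chain rule and the conditional independence of the $R(t)$ given $(\mathbf C,\mathbf O)$.

Strictness in (19) makes $S_k$ nonuniform. Since $\ell$ is prime, the translates of its distribution are distinct. The mutual information of the channel from $C(t)$ to $R(t)$ is thus a continuous function of the input law that vanishes only at point masses.

By compactness, the average probability of error in estimating $C(t)$ from $(\mathbf O,\mathbf R_{\ne t})$ tends to zero. Finally, $S_k(t)=R(t)+C(t)$. $\square$

*Example 2.* Reverse the star. One vertex emits a jointly ABI tuple of correlated sources $(S_1,\dots,S_K)$. Source $k$ is encoded separately and sent over its own independent memoryless channel, whose uniform-input mutual information is $I_k$. Formula (15) gives
$$\lim\frac{H(\mathbf S_1,\dots,\mathbf S_K|\mathbf Y,\mathbf D)}N=\max_{\mathcal J\subseteq\{1,\dots,K\}}\Big[\bar H(S_{\mathcal J}|S_{\mathcal J^c})-\sum_{k\in\mathcal J}I_k\Big].$$
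The equivocation rate vanishes exactly when $(I_1,\dots,I_K)$ lies in the Slepian–Wolf region.

The butterflies therefore accommodate either correlated sources or a shared channel. Having both creates a cycle. If $S_1=S_2$ is uniform and $Y=X_1-X_2$, random codes deliver $\ln\ell$ nats per symbol. The matrix $G_1-G_2$ has rank at most $N(1-1/\ell)$, so the butterflies deliver at most $(1-1/\ell)\ln\ell$. Determining their exact rate on graphs with cycles remains open.
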